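# Differentially Private Chi-Squared Hypothesis Testing: Goodness of Fit without the Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A goodness of fit test can be made differentially private by adding Gaussian noise to each cell count. Gaboardi, Lim, Rogers and Vadhan showed that the resulting chi-squared statistic is asymptotically a weighted sum of independent chi-squared variables, central under the null hypothesis and noncentral under local alternatives.

We give a short, self-contained proof of their result. The privacy noise lets us replace one person's record with a Gaussian vector, at a cost that Taylor's theorem bounds directly. Once every record is replaced, the result follows from Pythagoras' theorem. The same argument bounds the approximation error by $n/\sigma^3$ in total variation, where $n$ is the sample size and $\sigma^2$ is the noise variance, for any number of cells and any cell probabilities.

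## 1 Introduction

An analyst who receives a histogram with privacy noise cannot rely on the usual chi-squared tables, because the noise inflates the test statistic. Gaboardi et al. [2016], henceforth GLRV, found the distribution to use when the noise is Gaussian and its variance is comparable to the sample size. This limit law is their main analytical result and the basis of their test `PrivGOF`. It consists of their Remark 5.6 and Theorem 5.7 under the null hypothesis, and their Theorem 5.11 and Remark 5.12 under local alternatives.

Existing derivations first show that the raw counts are asymptotically normal and then account for the noise. The first step is harder than the problem requires. The raw counts lie on a lattice, so they are close to normal only in a weak sense. The noisy counts have a smooth density, and we can compare them with a normal vector directly on every event.

### 1.1 Contributions

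We prove the limit law (Theorem 5.2) from one Taylor estimate (Lemma 5.1) and one expansion in an orthonormal basis (Lemma 4.1). The proof treats the null and the alternative together. It needs no central limit theorem, no separate normality lemma for local alternatives, no $2d$-dimensional quadratic form and no completion of squares. It also gives a finite-sample guarantee for `PrivGOF` (Corollary 6.1), whose significance GLRV assess by simulation.

Corollary 5.3 translates our formula into GLRV's notation and recovers their Theorems 5.7 and 5.11 in full generality. One constant in the latter needs correcting (Remark 5.4).

The simplification lies in the passage from multinomial data to a normal vector, since the linear algebra is classical. We measure it with every step proved. A derivation that quotes the necessary central limit theorems is also short on the page, but it leaves all the probabilistic work to those theorems.

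## 2 Related Work

GLRV obtain normality of the raw counts from the multivariate central limit theorem and, under local alternatives, from Mitra [1958]. They then stack the counts and the noise in a vector of length $2d$ and diagonalize a singular quadratic form.

The shortest earlier route we know is that of Wang et al. [2015, Theorem 5] and Kifer and Rogers [2017, Lemma 5.2], followed by the textbook reduction of a Gaussian quadratic form [Imhof, 1961; Mathai and Provost, 1992]. These authors add the noise to the counts and stay in dimension $d$, and Kifer and Rogers point out that the covariance is then nonsingular. We adopt this viewpoint. Both papers still begin with the central limit theorem for the raw counts.

Replacing summands one at a time is the method of Lindeberg [1922], revived by Trotter [1959]. The version closest to ours is that of Pippenger [2012]. He proves the scalar central limit theorem by adding an auxiliary smooth variable, replacing the summands, and removing the auxiliary variable. With a proof of that kind written out, the earlier route adds noise, replaces the summands, removes the noise, extends the conclusion to vectors and to drifting cell probabilities, and finally adds noise again. Our observation is that the replacement step suffices, because the privacy mechanism has already done the smoothing.

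We do not claim the smoothing estimate as a new technique. Gaussian smoothing is standard in multivariate normal approximation; see Zhilova [2026] for a recent example. Chen and Niles-Weed [2020, Theorem 2.6] give exact asymptotics for the total variation distance between smoothed distributions with matching moments, including the order $\sigma^{-3}$ that appears below. None of these results is used in our proofs.

## 3 Differential Privacy Preliminaries

The Gaussian mechanism [Dwork et al., 2006] releases a histogram $\mathbf X\in\mathbb R^d$ as $\mathbf X+\mathbf Z$, where $\mathbf Z\sim N(0,\sigma^2I_d)$ is independent of $\mathbf X$. For $(\epsilon,\delta)$-differential privacy, GLRV take $\sigma=2\sqrt{\ln(2/\delta)}/\epsilon$. We treat $\sigma$ as a free parameter.

We compare distributions in total variation,
$$d_{TV}(R,R')=\sup_{S\text{ Borel}}\big|\Pr[R\in S]-\Pr[R'\in S]\big|.$$
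Like differential privacy, a bound on this distance survives *post-processing*. The distance does not increase if we apply the same measurable map to both variables (take preimages) or add the same independent vector to both (condition on that vector).

## 4 Hypothesis Testing Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\chi^2_1(\nu)$ for the distribution of $(N+\sqrt\nu)^2$, where $N$ is standard normal. The variables $\chi_1^{2,j}(\nu_j)$ in a sum are always independent.

Let $m\in\mathbb R^d$, and let $K$ be positive semi-definite with orthonormal eigenvectors $v_1,\dots,v_d$ and eigenvalues $\lambda_1,\dots,\lambda_d$. Define $\mathcal L(m,K)$ to be the distribution of
$$\sum_{j:\lambda_j>0}\lambda_j\,\chi_1^{2,j}\!\left(\frac{(v_j^Tm)^2}{\lambda_j}\right)+\sum_{j:\lambda_j=0}(v_j^Tm)^2. \tag{1}$$
The second sum vanishes when $m$ lies in the range of $K$. The following fact is classical.

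**Lemma 4.1.** *If $\mathbf G\sim N(m,K)$, then $\|\mathbf G\|^2\sim\mathcal L(m,K)$.*

*Proof.* We have $\|\mathbf G\|^2=\sum_j(v_j^T\mathbf G)^2$. The coordinates $v_j^T\mathbf G\sim N(v_j^Tm,\lambda_j)$ are jointly normal and uncorrelated, hence independent. ∎

## 5 Goodness of Fit Test

Let $\mathbf X\sim\mathrm{Multinomial}(n,\mathbf p)$ have $d\ge2$ cells. We test $H_0:\mathbf p=\mathbf p^0$, where every $p_i^0$ is positive. A single record equals the basis vector $e_i$ with probability $p_i$, so it has mean $\mathbf p$ and covariance
$$\Gamma_{\mathbf p}=\mathrm{Diag}(\mathbf p)-\mathbf p\mathbf p^T.$$

### 5.1 Differentially Private Chi-Squared Statistic

With $D=\mathrm{Diag}(\mathbf p^0)^{-1/2}$, the private statistic is
$$Q^2_{Gauss}=\sum_{i=1}^d\frac{(X_i+Z_i-np_i^0)^2}{np_i^0}=\|\mathbf Y\|^2,\qquad \mathbf Y=\frac{D(\mathbf X+\mathbf Z-n\mathbf p^0)}{\sqrt n}.$$
The mean and covariance of $\mathbf Y$ are
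$$m_n=\sqrt n\,D(\mathbf p-\mathbf p^0),\qquad K_n=D\Big(\Gamma_{\mathbf p}+\frac{\sigma^2}{n}I_d\Big)D. \tag{2}$$
In view of Lemma 4.1, it remains to show that the noisy histogram is nearly normal.

**Lemma 5.1.** *For all $n$, $d$, $\mathbf p$ and $\sigma>0$,*
$$d_{TV}\Big(\mathbf X+\mathbf Z,\ N\big(n\mathbf p,\ n\Gamma_{\mathbf p}+\sigma^2I_d\big)\Big)\le\frac n{\sigma^3}.$$

*Proof.* We first replace one record. Fix a Borel set $S$, let $\varphi$ be the density of $\mathbf Z$, and put
$$f(v)=\Pr[v+\mathbf Z\in S]=\int_S\varphi(z-v)\,dz.$$
Each derivative of $\varphi$ is a polynomial times $\varphi$, so we may differentiate under the integral. In a unit direction $u$,
$$\partial_u^3\varphi(z)=-\sigma^{-3}(s^3-3s)\,\varphi(z),\qquad s=u^Tz/\sigma.$$
For $N$ standard normal, $N^3-3N$ has mean $0$ and variance $6$. The integral of $\partial_u^3\varphi$ over any set is therefore at most $\frac12\sigma^{-3}\,\mathbb E|N^3-3N|\le\sqrt6/(2\sigma^3)$ in absolute value. If $q$ is the quadratic Taylor polynomial of $f$ at $0$, Taylor's theorem gives
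$$|f(v)-q(v)|\le\frac{\sqrt6}{12\sigma^3}\|v\|^3\qquad\text{for all }v. \tag{3}$$

Let $\xi$ be one record minus $\mathbf p$, and let $g\sim N(0,\Gamma_{\mathbf p})$, both independent of $\mathbf Z$. They have the same mean and covariance, so $\mathbb Eq(\xi)=\mathbb Eq(g)$. We also have $\|\xi\|^2\le1+\|\mathbf p\|^2\le2$. Since $\mathrm{Var}(g_i)\le p_i$, we have $\|g\|^2\le\sum_ip_iN_i^2$ for some possibly dependent standard normals $N_i$. Jensen's inequality then gives $\mathbb E\|g\|^3\le\mathbb E|N|^3\le\sqrt3$. By (3),
$$d_{TV}(\xi+\mathbf Z,\ g+\mathbf Z)=\sup_S|\mathbb Ef(\xi)-\mathbb Ef(g)|\le\frac{\sqrt6\,(2\sqrt2+\sqrt3)}{12\sigma^3}<\frac1{\sigma^3}. \tag{4}$$

Now write $\mathbf X+\mathbf Z=n\mathbf p+\xi^{(1)}+\dots+\xi^{(n)}+\mathbf Z$, and replace the independent centered records $\xi^{(k)}$ one at a time by independent copies of $g$. At each step the other $n-1$ summands are independent of $\mathbf Z$ and of the two vectors being exchanged. By (4) and post-processing, each step costs at most $1/\sigma^3$. After $n$ steps the distribution is $N(n\mathbf p,n\Gamma_{\mathbf p}+\sigma^2I_d)$. ∎

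### 5.2 Asymptotic Approach: `PrivGOF`

We can now prove the main theorem. Write
$$\Sigma=D\,\Gamma_{\mathbf p^0}D=I_d-\sqrt{\mathbf p^0}\sqrt{\mathbf p^0}^{\,T}.$$
In part (b), the choice $h=0$ is the null hypothesis and every other $h$ is a local alternative.

**Theorem 5.2.**

*(a) For all $n$, $\mathbf p$ and $\sigma>0$, with $m_n$ and $K_n$ as in (2),*
$$d_{TV}\big(Q^2_{Gauss},\ \mathcal L(m_n,K_n)\big)\le n/\sigma^3.$$

*(b) Fix $\mathbf p^0$ and a vector $h$ with $\sum_ih_i=0$. Suppose that $\mathbf p=\mathbf p^0+h/\sqrt n$ and $\sigma/\sqrt n\to c\in[0,\infty)$. Put $\mu=Dh$, and let $\lambda_j$ and $v_j$ be the eigenvalues and orthonormal eigenvectors of $K=\Sigma+c^2D^2$. Then*
$$Q^2_{Gauss}\ \xrightarrow{D}\ \sum_{j:\lambda_j>0}\lambda_j\,\chi_1^{2,j}\!\left(\frac{(v_j^T\mu)^2}{\lambda_j}\right)\ \sim\ \mathcal L(\mu,K).$$

*Proof.* For (a), apply the map $x\mapsto\|D(x-n\mathbf p^0)\|^2/n$ to both vectors in Lemma 5.1 and use Lemma 4.1.

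For (b), we have $m_n=\mu$ and $K_n\to K$. Let $\mathbf N\sim N(0,I_d)$. By continuity of the matrix square root, $\|\mu+K_n^{1/2}\mathbf N\|^2\to\|\mu+K^{1/2}\mathbf N\|^2$ pointwise. So (a) gives $Q^2_{Gauss}\xrightarrow{D}\mathcal L(\mu,K)$ whenever $n/\sigma^3\to0$. If $c>0$, this condition holds and $K$ is invertible, so we are done.

If $c=0$, write $\mathbf Z=\sigma\mathbf V$ with $\mathbf V\sim N(0,I_d)$, and define $\mathbf Y'$ like $\mathbf Y$ but with $\sigma'=\sigma+n^{2/5}$. Then $\sigma'/\sqrt n\to0$ and $n/(\sigma')^3\to0$, so $\|\mathbf Y'\|^2\xrightarrow{D}\mathcal L(\mu,K)$. Since $\|\mathbf Y'-\mathbf Y\|=n^{-1/10}\|D\mathbf V\|\to0$, the norms $\|\mathbf Y\|$ and $\|\mathbf Y'\|$ have the same limit in distribution. Finally, $\mu^T\sqrt{\mathbf p^0}=\sum_ih_i=0$, so $\mu$ lies in the range of $K=\Sigma$ and the second sum in (1) vanishes. ∎

### 5.3 Quadratic Forms and Power Analysis

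GLRV express their weights and noncentrality parameters through a general quadratic form. The following restatement of Lemma 4.1 shows that their parameters agree with ours.

**Corollary 5.3.** *Let $\mathbf W\sim N(w,BB^T)$ for any $k\times r$ matrix $B$, and let $A$ be a $k\times k$ positive semi-definite matrix. Let $H$ be orthogonal with $H^TB^TABH=\mathrm{Diag}(\lambda_1,\dots,\lambda_r)$, and put $b^T=w^TABH$. Then $b_j=0$ whenever $\lambda_j=0$, and*
$$\mathbf W^TA\mathbf W\ \sim\ \sum_{j:\lambda_j>0}\lambda_j\,\chi_1^{2,j}\big(b_j^2/\lambda_j^2\big)+\kappa,\qquad\kappa=w^TAw-\sum_{j:\lambda_j>0}\frac{b_j^2}{\lambda_j}. \tag{5}$$

*Proof.* Write $A=C^TC$. Then $\mathbf W^TA\mathbf W=\|C\mathbf W\|^2\sim\mathcal L(m,K)$, where $m=Cw$ and $K=CBB^TC^T$. The columns $a_j$ of $CBH$ are orthogonal and satisfy
$$\|a_j\|^2=\lambda_j,\qquad \sum_ja_ja_j^T=K,\qquad b_j=a_j^Tm.$$
If $\lambda_j=0$, then $a_j=0$ and $b_j=0$. The other columns give orthonormal eigenvectors $v_j=a_j/\sqrt{\lambda_j}$ of $K$, with eigenvalues $\lambda_j$, which span its range. Substituting them into (1) gives (5), with $\kappa$ equal to the second sum in (1). ∎

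Taking $w=0$ gives GLRV's Theorem 5.7: the form is distributed as $\sum_{j=1}^r\lambda_j\chi_1^{2,j}(0)$, where the $\lambda_j$ are the eigenvalues of $B^TAB$. Their assumptions that $BB^T$ is idempotent and $B^TB=I_r$ are not needed.

Their Theorem 5.11 is the case
$$w=\begin{pmatrix}\mu\\0\end{pmatrix},\qquad BB^T=\begin{pmatrix}\Sigma&0\\0&I_d\end{pmatrix},\qquad A=\begin{pmatrix}I_d&cD\\cD&c^2D^2\end{pmatrix},$$
where $h$ has entries $\pm\tilde\Delta$ summing to zero and $c$ is $\sigma/\sqrt n$ or its limit. Here we may take $C=(I_d\ \ cD)$, which gives $m=\mu$ and $K=\Sigma+c^2D^2$. Thus (5) is exactly the distribution in Theorem 5.2(b).

*Remark 5.4.* GLRV's formula includes an additional normal term, with mean $\kappa$ and with variance a sum of terms $4b_j^2$ over zero eigenvalues. This term is identically zero, since those $b_j$ vanish and $\mu$ lies in the range of $K$.

In their expression for $\kappa$, the quantity $w^TAw=\tilde\Delta^2\sum_i1/p_i^0$ is printed as $\tilde\Delta^2/\prod_ip_i^0$. The two agree for $d=2$, but the sum is needed in general. For four equally likely cells, the printed value would shift the distribution by $240\tilde\Delta^2$.

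## 6 Significance and Power Results

The test `PrivGOF` rejects when $Q^2_{Gauss}>\tau^\alpha$. By Section 5.3, GLRV's threshold $\tau^\alpha$ is the upper $\alpha$-quantile of the continuous distribution $\mathcal L(0,\Sigma+\sigma^2D^2/n)$. Under $H_0$ this is exactly $\mathcal L(m_n,K_n)$, so Theorem 5.2(a) gives the following.

**Corollary 6.1.** *For every $n$ and $\sigma>0$,*
$$\big|\Pr[\texttt{PrivGOF}\text{ rejects}\mid H_0]-\alpha\big|\le n/\sigma^3.$$
*Against any $\mathbf p$, local or not, the power is within $n/\sigma^3$ of the mass that $\mathcal L(m_n,K_n)$ assigns to $(\tau^\alpha,\infty)$.*

GLRV's experiments use $(\epsilon,\delta)=(0.1,10^{-6})$, so $\sigma\approx76.2$. The Type I error is then within $0.0034$ of $\alpha$ at $n=1{,}500$ and within $0.023$ at $n=10{,}000$, however many cells there are and however small their expected counts. The bound is uninformative once $n\ge\sigma^3$, although Theorem 5.2(b) still gives the limit for fixed $\sigma$.

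*Remark 6.2.* GLRV also prove that their Monte Carlo test has Type I error at most $\alpha$ (their Theorem 5.5). For completeness, we note that the familiar rank argument [Dwass, 1957; Barnard, 1963] replaces their integral. The test simulates $k$ null statistics and rejects if the observed one strictly exceeds at least $t=\lceil(k+1)(1-\alpha)\rceil$ of them. Among any $k+1$ numbers, at most $k+1-t$ strictly exceed $t$ of the others. Under $H_0$ the $k+1$ statistics are exchangeable, so the rejection probability is at most $(k+1-t)/(k+1)\le\alpha$.

## 7 Conclusion

Gaussian noise that hides a person's record also hides whether that record was categorical or Gaussian. Applying this fact once per person yields the distribution of the private chi-squared statistic under both the null and the alternative, with an explicit error bound. The argument uses three derivatives of the noise density, so it does not apply as written to Laplace noise.
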